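\documentclass[10pt, twocolumn, twoside]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\dist}{dist}
\newcommand{\Ds}{\Delta_{\mathrm{stat}}}
\newcommand{\Dr}{\Delta_{\mathrm{rel}}}

\begin{document}

\title{The Worst-Case Price of Decentralized Feedback in Planar Traffic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The travel time lost by decentralizing the control of a traffic network is determined up to constant factors. The network follows the cell transmission model and may contain merges, first-in-first-out diverges and cycles. Each junction applies a static feedback of the cells within $p$ hops. We assume exact measurements, initial states bounded away from empty and jammed cells, and finitely-valued inflows that are independent across on-ramps. For planar networks with at most $n\geq 50p$ cells and a horizon of $N\geq 8$ steps, the least achievable excess travel time per vehicle, relative to the centralized optimum, has worst-case order $\min\{N^2/p,\,N/\sqrt{p},\,n/p\}$. Thus $O(1/\varepsilon^2)$ hops keep the excess below a fraction $\varepsilon$ of the horizon for every size and horizon, and this order cannot be improved, even on trees. On nonplanar networks, the upper bound holds up to a factor $O(\log n)$. We also show that static feedback has the same optimal value as controllers that have unlimited memory and relay messages $p$ hops per step. This value is therefore given by a convex problem. The static laws that approach it signal through the traffic state and require very precise measurements, and the equivalence can fail when cells are initially empty or jammed.
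\end{abstract}

\section{Introduction}\label{sec:intro}

A road network is controlled by many actuators spread over a large area, and a designer has to decide how much of the network each of them should observe. Wider observation costs sensing and communication. Narrower observation costs travel time. This paper quantifies the second cost.

A standard model for this purpose is the \emph{Cell Transmission Model} (CTM) \cite{Daganzo94}. When the outflow of every cell can be reduced and the split ratios are given, minimizing the total travel time is a linear program \cite{Como16}, and it is in fact enough to actuate the merges \cite{Schmitt18}. The optimal action at one junction may, however, depend on the state of the whole network.

Jafari and Savla \cite{Jafari18} studied \emph{static} feedback, that is, feedback without memory, in which a junction observes only the cells that touch it. They proved that such one-hop feedback is optimal for a class of linear costs on networks without merges. For networks with merges, they proposed a design and assessed it by simulation. They closed by asking for an analytical way to decide, from the size $n$ and the horizon $N$, when a $p$-hop information structure performs satisfactorily. Other guarantees for local traffic control include sufficient conditions for optimal ramp metering on a freeway \cite{Schmitt17}, maximal stability regions for queueing models \cite{Nilsson19}, and error bounds for the first input of a localized predictive controller \cite{Hu26}. We are not aware of matching bounds on the loss of travel time as a function of $p$.

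The question has two difficulties. First, the action of one junction changes what the others observe. Problems with this feature are in general nonconvex \cite{Witsenhausen68}, and even simple decentralized decision problems can be NP-hard \cite{Tsitsiklis85}. Second, the usual route to near-optimality is to show that distant states have little influence on optimal actions. This gives exponentially small losses for linear-quadratic control \cite{Shin22,Zhou26} and polynomially small losses for weakly coupled Markov decision processes \cite{Zhang22}. In the CTM, the influence of a distant state need not decay: a chain of saturated merges can transmit it without attenuation (see Example~\ref{ex:net}).

We answer the question of \cite{Jafari18} in the worst case, for total travel time on planar networks. The assumptions are that measurements are exact, that the initial states range over a finite set or a compact box with no empty or jammed cell, and that the inflows are finitely-valued and independent across on-ramps. Zero inflows and known inflows are special cases. For $N\geq 8$ and $n\geq 50p$, the worst-case excess travel time per vehicle that static $p$-hop feedback cannot avoid is
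\begin{equation}\label{eq:law}
\Theta\left(\min\left\{\frac{N^2}{p},\;\frac{N}{\sqrt p},\;\frac{n}{p}\right\}\right)
\end{equation}
time steps (Theorem~\ref{thm:main}). The constants are absolute. In particular, they do not depend on capacities, split ratios or junction degrees.

The proof has three parts. (i) Under the same assumptions and on any topology, static $p$-hop feedback has the same optimal value as a convex class of controllers with memory and communication (Theorem~\ref{thm:static}). (ii) A controller in that class achieves (\ref{eq:law}) by waiting for information and then averaging the solutions of regional problems (Theorem~\ref{thm:upper}). (iii) On a family of trees, every such controller must commit scarce capacity before it can learn what the capacity is worth (Theorem~\ref{thm:lower}).

Several ingredients come from earlier work. Convexity of decentralized design when messages travel at least as fast as the dynamics is known for linear systems \cite{Bamieh05,Rotkowitz10}. Hiding messages in small perturbations of the control goes back to \cite{Bismut73,Sandell74}, and periodic dynamic controllers that signal through a linear plant can approach centralized performance \cite{Miller14}. Our controllers have no memory, so the plant must store information as well as carry it, subject to conservation of mass. Averaging local solutions over random partitions is a technique from distributed algorithms \cite{Kuhn16,Dinitz17}. The description of a road by cumulative counts is due to Newell \cite{Newell93}.

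Section~\ref{sec:prelim} recalls two known results, and Section~\ref{sec:design} defines the information structures. Section~\ref{sec:traffic} gives the traffic model and the upper bounds. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Preliminaries and Notations}\label{sec:prelim}

We write $z^+=\max\{z,0\}$. A \emph{box} is a product of compact intervals, some of which may be single points. For vertices $v,w$ of a connected graph, $\dist(v,w)$ is the number of edges on a shortest path, with directions ignored. Balls and diameters refer to this distance in the whole graph.

\begin{theorem}\cite{Borrelli03}\label{thm:lp}
If the right-hand side of a linear program depends affinely on a parameter, and the program has a finite optimal value for all parameters in a polyhedron, then this value is continuous on the polyhedron.
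\end{theorem}

\begin{defn}
A connected graph has \emph{padding parameter} $\beta$ if, for all $\rho>0$ and $\ell\geq 0$, its vertices have a random partition into parts of diameter at most $\rho$ such that each ball of radius $\ell$ lies in a single part with probability at least $1-\beta\ell/\rho$.
\end{defn}

\begin{theorem}\label{thm:pad}
There is an absolute constant $\beta_0\geq 1$ such that every connected planar graph has padding parameter $\beta_0$ \cite{Klein93,Abraham19}, and every connected graph with $n\geq 1$ edges has padding parameter $\beta_0\log_2(n+1)$ \cite{Mendel07}.
\end{theorem}

\section{Feedback Control Design}\label{sec:design}

A network is a connected directed graph without self-loops. Its $n$ edges are the \emph{cells}, its vertices are the \emph{junctions}, and its diameter is $D$. A \emph{source} has no incoming cell and one outgoing cell, called an \emph{on-ramp}. A \emph{sink} has no outgoing cell and one incoming cell, called an \emph{off-ramp}. Every other junction is ordinary (one cell in, one out), a merge (several in, one out), or a diverge (one in, several out).

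At step $k$, cell $i$ contains a mass $x_i^k$ of vehicles and releases a mass $u_i^k$. If it is an on-ramp, it also receives an exogenous mass $\lambda_i^k\geq 0$. Every junction other than a source chooses the outflows of its incoming cells. The number of hops from junction $v$ to a cell $i$ with ends $w,w'$ is
\[
\dist(v,i)=1+\min\{\dist(v,w),\dist(v,w')\}.
\]

\begin{defn}\label{def:static}
Let $p\geq 1$ be an integer. In a \emph{static $p$-hop feedback}, the flows chosen by $v$ at step $k$ are a function of $k$ and of the current masses $x_i^k$ with $\dist(v,i)\leq p$. These cells are said to be \emph{visible} to $v$. The function need not be continuous.
\end{defn}

For $p=1$, this is the one-hop information structure of \cite{Jafari18}. We compare it with controllers that remember everything and can forward what they know over $p$ hops in each step.

\begin{defn}\label{def:relay}
In a \emph{$p$-hop relay controller}, the flows chosen by $v$ at step $k$ are a function of $k$ and of the list $\mathcal I_v^k$ consisting of
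\begin{align*}
&x_i^0 &&\text{for } \dist(v,i)\leq (k+1)p,\\
&\lambda_i^s &&\text{for } \dist(v,i)\leq (k-s)p,\;\; 0\leq s<k.
\end{align*}
\end{defn}

In both classes, the designer knows the network, the horizon and the distribution of the inflows. The restriction concerns only the information available during operation.

\section{Traffic Network}\label{sec:traffic}

With flows measured in vehicles per step, the controlled CTM of \cite{Como16,Jafari18} reads
\begin{subequations}\label{eq:ctm}
\begin{align}
&x_i^{k+1}=x_i^k+y_i^k-u_i^k,\qquad y_i^k=\lambda_i^k+{\textstyle\sum}_j R_{ji}u_j^k,\\
&0\leq u_i^k\leq \min\{\sigma_i x_i^k,\,c_i\},\label{eq:demand}\\
&y_i^k\leq \min\{\kappa_i(G_i-x_i^k),\,c_i\},\label{eq:supply}
\end{align}
\end{subequations}
for $k=0,\ldots,N-1$. Here $c_i>0$ is the capacity and $G_i>0$ is the jam mass. The numbers $\sigma_i,\kappa_i\in(0,1]$ are the free-flow speed and the congestion wave speed, in cell lengths per step. An on-ramp has $G_i=\infty$ and is exempt from the supply constraint (\ref{eq:supply}). All other cells have $\lambda_i^k=0$.

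The split ratio $R_{ij}$ is positive if cell $j$ starts where cell $i$ ends, and is zero otherwise. It satisfies $\sum_jR_{ij}=1$ unless $i$ is an off-ramp. The smallest positive split ratio is $R_{\min}$ (set to $1$ if there is none). The constraints keep $0\leq x_i^k\leq G_i$ whenever this holds initially. Once the states are eliminated, they are affine inequalities in $(x^0,\lambda,u)$.

\begin{assumption}\label{as:reach}
Every junction can be reached from a source along a directed path.
\end{assumption}

\begin{assumption}\label{as:inflow}
The inflow sequences $(\lambda_i^0,\ldots,\lambda_i^{N-1})$ of different on-ramps are independent, and each takes finitely many values. Dependence over time is unrestricted.
\end{assumption}

Both assumptions are in force from now on.

\emph{Control Objective}: The cost is the expected total travel time, and it is normalized by the expected number of vehicles. These two quantities are
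\[
J=\mathbb E\sum_{k=0}^N\sum_i x_i^k,\qquad
M(x^0)=\sum_i x_i^0+\mathbb E\sum_{k=0}^{N-1}\sum_i\lambda_i^k .
\]

\subsection{Centralized Feedback Control}

A centralized controller chooses $u^k$ as a function of $x^0$ and $\lambda^0,\ldots,\lambda^{k-1}$. Its optimal cost $J^*(x^0)$ is the value of a linear program, and is continuous by Theorem~\ref{thm:lp}. For deterministic inflows, this is the centralized optimum considered in \cite{Jafari18}.

Vehicles leave only through off-ramps. Hence
\begin{equation}\label{eq:saving}
J=J_0-W,\qquad W=\mathbb E\sum_{k=0}^{N-1}(N-k)\sum_{i\text{ off-ramp}}u_i^k,
\end{equation}
where $J_0$ is the cost when all flows are zero. We call $W$ the \emph{saving}. It is at most $NM(x^0)$.

\subsection{Decentralized Feedback Control}

\begin{defn}
Let $K$ be a set of initial states on which $M>0$. A controller is \emph{admissible} if it satisfies (\ref{eq:ctm}) for every $x^0\in K$ and every realization of the inflows. Its \emph{loss} is
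\[
\sup_{x^0\in K}\frac{J(x^0)-J^*(x^0)}{M(x^0)},
\]
the largest excess travel time per vehicle, in steps. The infimum of the loss over admissible static $p$-hop feedbacks is $\Ds(p,K)$. The infimum over admissible $p$-hop relay controllers is $\Dr(p,K)$.
\end{defn}

\begin{defn}
The set $K$ is \emph{regular} if it is finite or a box, and $0<x_i<G_i$ for all $x\in K$ and all cells $i$.
\end{defn}

The first result says that, on a regular set, memory and explicit communication do not improve the optimal value.

\begin{theorem}\label{thm:static}
For every network, horizon and $p\geq 1$, we have $\Dr(p,K)\leq\Ds(p,K)$. If $K$ is regular, then
\[
\Ds(p,K)=\Dr(p,K).
\]
\end{theorem}

\emph{Proof}: See the Appendix.

The lists $\mathcal I_v^k$ do not depend on the controls. Admissible relay controllers therefore form a convex set, on which the loss is a convex function.

\begin{cor}\label{cor:lp}
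If $K$ is finite and regular, then $\Ds(p,K)$ is the value of a linear program whose size is polynomial in $n$, $N$, $|K|$ and the number of joint realizations of the inflows.
\end{cor}

\emph{Proof}: Take one flow sequence for each pair $(x^0,\lambda)$ and impose (\ref{eq:ctm}) on it. Require the flows of $v$ at step $k$ to agree for any two pairs with the same $\mathcal I_v^k$. Minimize $\Delta$ subject to $J(x^0)\leq J^*(x^0)+\Delta M(x^0)$ for $x^0\in K$. The optimal value is $\Dr(p,K)$, and Theorem~\ref{thm:static} applies. \hfill$\blacksquare$

\begin{remark}
It was observed in \cite{Jafari18} that feedback gives a local controller indirect knowledge of distant cells. Theorem~\ref{thm:static} identifies the full extent of that knowledge. The laws in its proof write information into tiny changes of the masses, and the required precision makes them unsuitable for field use. With real messages, the relay controller can be implemented without this encoding. The infimum $\Ds$ is not claimed to be attained.
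\end{remark}

We now design a relay controller. It keeps all flows at zero for $\tau$ steps while information spreads. The junctions are partitioned into regions, and each region is optimized as if all junctions outside it were closed. The controller applies the average of the resulting plans over a random partition, with a delay of $\tau$ steps. Since it applies the average, it is deterministic. A longer wait delays every vehicle but permits larger regions, and balancing these effects produces a square root.

\begin{theorem}\label{thm:upper}
Suppose that the network has padding parameter $\beta$. For every $K$, $N\geq 1$ and $p\geq 1$,
\begin{equation}\label{eq:upper}
\Dr(p,K)\leq\min\left\{\frac{2\beta N^2}{p},\;3N\sqrt{\frac{\beta}{p}},\;\left\lfloor\frac Dp\right\rfloor\right\}.
\end{equation}
Moreover, with $a=\max_i\sigma_i+\max_i\kappa_i/R_{\min}$,
\begin{equation}\label{eq:upper2}
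\Dr(p,K)\leq 1+3\sqrt{\frac{\beta N\lceil 6aN+\log_2N\rceil}{p}}.
\end{equation}
If $K$ is regular, both bounds also hold for $\Ds(p,K)$.
\end{theorem}

\emph{Proof}: See the Appendix.

The bound (\ref{eq:upper2}) shows that faster sampling can take the place of a wider view. Let $T_s$ be the sampling period and let $T=NT_s$ be the physical horizon. Since $\sigma_i$ and $\kappa_i$ are proportional to $T_s$, the number $aN$ depends on $T$ and on the roads, but not on $T_s$. Taking $p=1$ in (\ref{eq:upper2}) gives the following.

\begin{cor}\label{cor:fast}
Fix $T$ and $\Lambda$. For every planar network with $aN\leq\Lambda$ and every regular $K$,
\[
T_s\,\Ds(1,K)\leq T_s+3\sqrt{\beta_0TT_s\lceil 6\Lambda+\log_2(T/T_s)\rceil}.
\]
Hence the least loss of static one-hop feedback, in physical time per vehicle, tends to zero as $T_s\to0$, uniformly in the size of the network.
\end{cor}

\section{Worst-Case Network}\label{sec:lower}

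This section shows that each of the three terms in (\ref{eq:law}) is needed. A \emph{standard cell} has $\sigma_i=\kappa_i=c_i=1$ and $G_i=2$. A \emph{road} is a chain of standard cells. It is \emph{empty} if every cell initially contains $0$, and \emph{full} if every cell initially contains $2$.

A \emph{lever} consists of an on-ramp, a diverge, and two roads leaving the diverge, called \emph{near} and \emph{far}. If the near road is full, the diverge can release vehicles onto the far road only after vehicles have left the near road. A merge fed by several near roads can thus choose which far road receives traffic.

\begin{example}\label{ex:net}
Fix $t>0$ and integers $r\geq1$ and $d\geq m+2$, where $m=\lceil t\rceil$. The network has merges $Q_0,\ldots,Q_r$, $S_1,\ldots,S_r$ and $P_1,\ldots,P_r$. The outgoing cell of each merge is an empty standard cell that is an off-ramp. For each $j=1,\ldots,r$, there are five levers, whose roads have the following lengths and ends.

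\begin{center}
\begin{tabular}{l|cc|cc}
\hline
 & \multicolumn{2}{c|}{Near road} & \multicolumn{2}{c}{Far road}\\
Lever & Cells & End & Cells & End\\\hline
left & $1$ & $S_j$ & $d-2$ & $Q_{j-1}$\\
right & $1$ & $S_j$ & $d-2$ & $Q_j$\\
A & $m$ & $P_j$ & $d-m-1$ & $Q_j$\\
B & $m$ & $P_j$ & $d-m$ & a sink\\
C & $m$ & $P_j$ & $d-m$ & a sink\\\hline
\end{tabular}
\end{center}

All far roads are empty. All near roads are full, except that of lever C, whose most upstream cell contains $m-t$ and whose other cells contain $0$. Lever B sends $2/3$ of its flow to the near road and $1/3$ to the far road. The other levers split evenly. The on-ramp of each lever initially contains $2N$.

One more on-ramp, the \emph{switch}, feeds an empty road of $d-1$ cells that ends at $Q_0$. There are two initial states, which differ only at the switch. It contains $N$ in the \emph{loaded} state and $0$ in the \emph{unloaded} state. All on-ramps have $\sigma_i=1$ and $c_i=2$, and there is no exogenous inflow. With directions ignored, the network is a tree with $(5r+1)(d+1)$ cells.
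\end{example}

Before the vehicles of lever C occupy it, the merge $P_j$ has $t$ units of spare capacity. A unit given to B lets an extra half vehicle leave. A unit given to A sends a whole vehicle to $Q_j$, where it is useful only if room can be made. Room can be made when the switch is unloaded, by shifting the flows of $S_1,\ldots,S_j$ toward $Q_0$. The right choice at every $P_j$ therefore depends on the switch.

The chain can make room for about $N$ vehicles in total, which limits $rt$ to order $N$. News of the switch needs about $rd/p$ steps to cross the network, and $d$ can be of order $N$. Both requirements can be met with $r$ of order $\sqrt p$ and $t$ of order $N/\sqrt p$. The next lemma and theorem make this precise.

\begin{lemma}\label{lem:regret}
In Example~\ref{ex:net}, let $N\geq8$, $d\leq N/2$ and $rt\leq N/8$. Then $M\leq13rN$ in both initial states. Consider one feasible trajectory from each state, and suppose that, for at least $r/2$ indices $j$, the flows into $P_j$ agree in the two trajectories at steps $0,\ldots,m-1$. Then the two values of $J-J^*$ add up to at least $Nrt/16$.
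\end{lemma}

\emph{Proof}: See the Appendix.

\begin{theorem}\label{thm:lower}
Let $p\geq1$, $N\geq8$ and $n\geq50p$, and put
\[
\mu(n,N,p)=\min\left\{\frac{N^2}{p},\;\frac{N}{\sqrt p},\;\frac np\right\}.
\]
There are a network as in Example~\ref{ex:net} with at most $n$ cells, and a regular set $K$ of two initial states, such that
\[
\Ds(p,K)=\Dr(p,K)\geq\frac{\mu(n,N,p)}{25000}.
\]
\end{theorem}

\emph{Proof}: See the Appendix.

No attempt has been made to optimize the constant. Combining the two bounds gives the main result.

\begin{theorem}\label{thm:main}
Let $\Delta^*(n,N,p)$ be the supremum of $\Ds(p,K)$ over all planar networks with at most $n$ cells and all inflows that satisfy Assumptions~\ref{as:reach} and~\ref{as:inflow}, and over all regular sets $K$. For $p\geq1$, $N\geq8$ and $n\geq50p$,
\[
\frac{\mu(n,N,p)}{25000}\leq\Delta^*(n,N,p)\leq3\beta_0\,\mu(n,N,p).
\]
The same bounds hold for relay controllers, with or without the restriction to regular sets.
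\end{theorem}

\emph{Proof}: The upper bound follows from Theorems~\ref{thm:pad} and~\ref{thm:upper}, because $D\leq n$. The lower bound is Theorem~\ref{thm:lower}, because trees are planar. \hfill$\blacksquare$

\begin{remark}
The minimum is $N^2/p$ when $N\leq\sqrt p$. For longer horizons, it is $N/\sqrt p$ until $N$ reaches $n/\sqrt p$, and $n/p$ after that. Since $J^*\leq(N+1)M$, Theorem~\ref{thm:lower} also bounds the relative loss $(J-J^*)/J^*$ from below, by a constant times $1/\sqrt p$ in the middle regime. An exponential rate like that of \cite{Shin22}, uniform in size and horizon, is therefore impossible for the CTM.
\end{remark}

For static feedback, regularity cannot simply be dropped. An empty road carries no signal until vehicles have moved along it.

\begin{prop}\label{prop:empty}
Let $N\geq8$ and $p\leq N/4$. There is a network as in Example~\ref{ex:net} for which the set $K$ of its two initial states satisfies
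\[
\Ds(p,K)\geq\frac{\lfloor N/8\rfloor}{416},\qquad \Dr(p,K)\leq3N\sqrt{\frac{\beta_0}{p}}.
\]
\end{prop}

\emph{Proof}: See the Appendix.

\section{Conclusion}\label{sec:concl}

For planar CTM networks with regular initial states and independent, finitely-valued inflows, the worst-case cost of a $p$-hop information structure has been determined as a function of size and horizon. As a fraction of the horizon, the excess travel time per vehicle is at most of order $1/\sqrt p$, and trees with fixed cell parameters attain this order. With exact measurements, the loss is governed by the speed at which information can spread, and the absence of memory adds nothing to it.

Three questions remain open. For nonplanar networks, our bounds differ by a factor of at most $O(\log n)$. The effect of a fixed level of measurement noise on static feedback is not determined here. Finally, we have not restricted computation, and the regional problems can be large when the inflows are random.

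\section*{Appendix}

\emph{Proof of Theorem~\ref{thm:static}}: Consider first a static $p$-hop feedback. We show by induction on $k$ that the flows of $v$ at step $k$ are determined by $\mathcal I_v^k$. They are determined by the masses $x_i^k$ of the visible cells. Each of these is determined by $x_i^0$, by the earlier exogenous inflows of $i$, and by the earlier flows at the two ends of $i$. Each end $w$ has $\dist(v,w)\leq p$, so $\mathcal I_w^{s}$ is contained in $\mathcal I_v^k$ for $s<k$. This completes the induction and proves $\Dr\leq\Ds$.

For the converse, we use the following fact. For $k\geq1$, the list $\mathcal I_v^k$ can be assembled from the inflows $\lambda_i^{k-1}$ of the visible on-ramps and the lists $\mathcal I_w^{k-1}$ of the non-source junctions $w$ with $\dist(v,w)\leq p$. To find such a $w$ for any other entry, follow a shortest path from $v$ to the nearer end of the relevant cell, and stop after $p$ edges or at the end of the path. This path contains no source.

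Now let $K$ be regular. Fix an admissible relay controller, with flows $u(x^0,\lambda)$, and a number $\varepsilon\in(0,1)$.

\emph{Step 1: slack and quantization.} Since $K$ is compact and regular, a sufficiently small constant flow $\eta>0$ on all cells satisfies every inequality of (\ref{eq:ctm}) strictly. The slack is bounded below uniformly over $K$ and over the inflows.

If $K$ is finite, let $q$ be the identity. If $K$ is a box, let $q:K\to K$ round each coordinate to a finite grid. Define the \emph{nominal flows}
\[
\hat u=(1-\varepsilon)\,u(q(x^0),\lambda)+\varepsilon\eta .
\]
The constraints are affine, so $\hat u$ satisfies them from $q(x^0)$ with a slack that is bounded below independently of the grid. Hence there is $\varepsilon'\in(0,\varepsilon]$ with the following property: if $\|q(x^0)-x^0\|_\infty\leq\varepsilon'$, then every flow sequence within $\varepsilon'$ of $\hat u$ in each entry is feasible from $x^0$. Fix a grid that is this fine.

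The \emph{symbol} of a non-source junction $v$ at step $k$ is the value of $\mathcal I_v^k$ with $q(x^0)$ in place of $x^0$. The symbol of a source is the inflow of its on-ramp at that step. There are finitely many symbols, and $\hat u_i^k$ is a function of the symbol of the head of $i$.

\emph{Step 2: communication.} Regard each number $\hat u_i^k(b)$, where $b$ is a symbol of the head of $i$, as a free parameter. The nominal increment of cell $i$ at step $k$ is
\[
\hat y_i^k(b')-\hat u_i^k(b),
\]
where $b'$ is the symbol of its tail. We want this number to determine the pair $(b',b)$.

Two pairs with different $b$ give the same increment only on a proper hyperplane of the parameter space, since there are no self-loops. The same holds for two pairs that differ only in $b'$ when the tail is not a source, since the split ratios into $i$ are positive. When the tail is a source, such pairs never give the same increment. We can therefore change each parameter by at most $\varepsilon'/2$ so that all these coincidences are avoided. From now on, $\hat u$ denotes the changed flows. Choose $\gamma>0$ such that, for every cell and step, the increments of distinct pairs differ by at least $\gamma$.

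\emph{Step 3: memory.} To observe an increment, a junction must recall the previous masses. Define the \emph{record} of $v$ at step $k$ to be the vector of its visible masses, each rounded down to a multiple of $\gamma/8$. All feasible trajectories are uniformly bounded, so there are finitely many records.

For each non-source junction $v$, choose a shortest directed path from the set of sources to $v$, which exists by Assumption~\ref{as:reach}. Its last cell $i(v)$ is the \emph{register} of $v$, and the tail of that cell is the \emph{parent} $\pi(v)$. The parent relation is a forest, even if the network has cycles. Let $Y_v$ be the finite set of all nominal inflows of $i(v)$.

We choose numbers $0<\delta_v\leq\min\{\gamma/8,\varepsilon'/2\}$, treating children before parents. Once $\delta_v$ is fixed, choose an offset $\theta_v(\xi)$ for each record $\xi$ so that the finite sets $\theta_v(\xi)+Y_v$ are pairwise disjoint modulo $\delta_v$. This is possible because each new offset has to avoid only finitely many points of a circle. Let $g_v>0$ be a lower bound on the distances between these sets on that circle. If $\pi(v)$ is not a source, impose the requirement $\delta_{\pi(v)}<g_v/2$.

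\emph{Step 4: the static law.} At step $0$, junction $v$ computes its symbol from the visible masses. At step $k\geq1$, it proceeds as follows.
\begin{itemize}
\item[(a)] It selects the record $\xi$ for which $\theta_v(\xi)+Y_v$ is nearest to $x_{i(v)}^k$ modulo $\delta_v$.
\item[(b)] For each visible cell, it subtracts the mass recorded in $\xi$ from the current mass. It then selects the pair of symbols whose nominal increment at step $k-1$ is nearest to the result.
\item[(c)] It assembles its own symbol for step $k$ from these pairs.
\end{itemize}
At every step, $v$ applies the nominal flows of its symbol to all incoming cells except the register $i=i(v)$. There it applies the unique $u_i^k\in[\hat u_i^k,\hat u_i^k+\delta_v)$ with
\[
x_i^k-u_i^k\equiv\theta_v(\xi^k)\pmod{\delta_v},
\]
where $\xi^k$ is its current record. On observations for which this procedure is undefined or violates a constraint, $v$ applies zero flows. The law uses only $k$ and the current visible masses, so it is a static $p$-hop feedback.

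Suppose that all junctions have computed their correct symbols up to step $k-1$. The applied flows are then within $\varepsilon'$ of those of Step 1, and hence feasible. The inflow of $i(v)$ at step $k-1$ differs from an element of $Y_v$ by less than $g_v/2$, because the parent alters only one flow, by less than $\delta_{\pi(v)}$. There is no error if the parent is a source. Thus (a) recovers $\xi^{k-1}$.

The difference computed in (b) deviates from the nominal increment by at most $\gamma/8$ for rounding and $\gamma/8$ for each end of the cell. The total is less than $\gamma/2$, so (b) recovers the correct pairs. Every junction within distance $p$ of $v$ is an end of a visible cell. By the fact stated before Step 1, (c) therefore yields the correct symbol.

By induction, the law is admissible, and its flows differ from $u(q(x^0),\lambda)$ by $O(\varepsilon)$, uniformly in $x^0$ and $\lambda$. The cost is affine in the initial state and the flows. The functions $J^*$ and $M$ are uniformly continuous on $K$, and $M$ is bounded away from zero there. So the loss of the static law exceeds that of the relay controller by an amount that tends to zero with $\varepsilon$. \hfill$\blacksquare$

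\medskip
\emph{Proof of Theorem~\ref{thm:upper}}: We first show that, for all integers $\tau\geq0$ and $\ell\geq1$,
\begin{equation}\label{eq:master}
\Dr(p,K)\leq\tau+\frac{2\beta\ell N}{(\tau+1)p}+Na^{\ell+1}\binom{N}{\ell+1}.
\end{equation}

\emph{Step 1: the controller.} Take a random partition for the radius $\ell$ and the diameter $\rho=(\tau+1)p/2$. For a part $\Gamma$, the \emph{regional problem} is to maximize the saving when all junctions outside $\Gamma$ apply zero flows. Its controls may depend causally on the inflows of the on-ramps that end in $\Gamma$. This is a linear program in which the initial state enters only through the cells that touch $\Gamma$. Fix an optimizer as a function of those initial masses.

For one partition, the regional optimizers can all be applied together. Only a cell that joins two parts needs to be checked. The downstream part satisfies (\ref{eq:demand}) without counting on any inflow from the upstream part, and additional inflow relaxes that constraint. The upstream part satisfies (\ref{eq:supply}) without counting on any outflow, and additional outflow relaxes that constraint. Since (\ref{eq:ctm}) is affine, the average $\bar u$ of the combined flows over the random partition is feasible as well.

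The controller applies zero flows at steps $k<\tau$, and $\bar u^{k-\tau}$ afterwards. This is feasible. Indeed, at step $k\geq\tau$ each on-ramp contains at least the mass that it has under $\bar u$ at step $k-\tau$, and every other cell contains exactly that mass. By (\ref{eq:saving}), the delay reduces the saving by at most $\tau M$.

If $v\in\Gamma$ and cell $i$ touches $\Gamma$, then
\[
\dist(v,i)\leq\lfloor\rho\rfloor+1\leq(\tau+1)p.
\]
The flows of $v$ at step $k\geq\tau$ use only the initial masses of such cells and their inflows at steps $s\leq k-\tau-1$. These data belong to $\mathcal I_v^k$, so this is a $p$-hop relay controller.

\emph{Step 2: tracking the centralized optimum.} Fix $x^0$, a partition and a realization of the inflows. Let $(x,u)$ be the trajectory of an optimal centralized controller, and let $M'$ be the realized total number of vehicles, so that $\mathbb EM'=M$.

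In each part, with the outside junctions closed, define a trajectory $(\tilde x,\tilde u)$ step by step. At each junction, first reduce every $u_i^k$ as far as needed to satisfy (\ref{eq:demand}) in the state $\tilde x^k$. Then multiply the incoming flows by the largest common factor in $[0,1]$ for which (\ref{eq:supply}) holds. This construction is causal and feasible, and $0\leq\tilde u\leq u$.

Put $e_i^k=\sum_{s<k}(u_i^s-\tilde u_i^s)\geq0$. For a cell with both ends in the same part,
\[
\tilde x_i^k=x_i^k+e_i^k-{\textstyle\sum}_jR_{ji}e_j^k .
\]
Consider a junction whose neighbors all lie in its part. The first reduction removes at most $\sigma_i\sum_jR_{ji}e_j^k$ from the flow of an incoming cell $i$. The supply of an outgoing cell $j$ is smaller than on the centralized trajectory by at most $\kappa_je_j^k$. Hence the second reduction removes, in total, at most $\sum_j\kappa_je_j^k/R_{\min}$, where the sum is over the outgoing cells.

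Call a cell \emph{$l$-deep} if the ball of radius $l$ around its head lies in one part. Let $E_l(k)$ be the sum of $e_i^k$ over the $l$-deep cells. If $l\geq1$ and $i$ is $l$-deep, then every cell $j$ in the two estimates above is $(l-1)$-deep. Also, $\sum_iR_{ji}\leq1$, and each cell leaves only one junction. Summing the estimates gives
\[
E_l(k+1)\leq E_l(k)+aE_{l-1}(k),\qquad l\geq1 .
\]
By (\ref{eq:demand}), $\sum_iu_i^k\leq aM'$, so $E_0(k)\leq aM'k$. Induction on $l$ now yields
\begin{equation}\label{eq:cone}
E_l(k)\leq M'a^{l+1}\binom{k}{l+1}.
\end{equation}

\emph{Step 3: the saving.} The control $\tilde u$ in a part $\Gamma$ may depend on inflows elsewhere. Average it over the inflows of the on-ramps that do not end in $\Gamma$. By independence and because the constraints are affine, the result is causal, is feasible for the regional problem, and has the same expected saving. Thus each regional optimizer saves at least as much as $\tilde u$ does in that part.

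By (\ref{eq:cone}), replacing $u$ by $\tilde u$ reduces the saving of the $\ell$-deep off-ramps by at most $NMa^{\ell+1}\binom{N}{\ell+1}$. Any other off-ramp loses at most its whole contribution to the saving. Each off-ramp fails to be $\ell$-deep with probability at most $\beta\ell/\rho$, and the contributions add up to at most $NM$. Averaging over the partition and adding the cost of the delay proves (\ref{eq:master}).

\emph{Step 4: choice of parameters.} Put $X=2\beta\ell N/p$. The sum of the first two terms of (\ref{eq:master}) equals $X$ for $\tau=0$, and is at most $2\sqrt X$ for $\tau=\lceil\sqrt X\rceil-1$. For $\ell=N$, the last term vanishes. This gives the first two bounds in (\ref{eq:upper}).

For $\ell=\lceil6aN+\log_2N\rceil$, the last term is at most
\[
N\left(\frac{3aN}{\ell+1}\right)^{\ell+1}\leq N2^{-\ell}\leq1,
\]
which gives (\ref{eq:upper2}).

Finally, let $\tau=\lfloor D/p\rfloor$. Then $\dist(v,i)\leq D+1\leq(\tau+1)p$ for all $v$ and $i$. As in Step 1, the centralized optimum delayed by $\tau$ steps is a relay controller with loss at most $\tau$. The claim about $\Ds$ follows from Theorem~\ref{thm:static}. \hfill$\blacksquare$

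\medskip
For the lower bound, we use cumulative counts. A \emph{count} is a function on the integers that is zero for $k\leq0$ and has increments in $[0,1]$. Its value at $k$ represents the total flow during the steps before $k$. The next lemma is a discrete form of Newell's description of a road \cite{Newell93}.

\begin{lemma}\label{lem:road}
The inflow count $I$ and the outflow count $O$ of a road with $l$ cells and total initial mass $X$ satisfy
\begin{equation}\label{eq:road}
\begin{split}
O(k)&\leq I(k-l)+X,\\
I(k)&\leq O(k-l)+2l-X .
\end{split}
\end{equation}
If the road is empty or full, then every pair of counts that satisfies (\ref{eq:road}) is realized by feasible flows on the road.
\end{lemma}

\emph{Proof}: For one standard cell with initial mass $x^0$, the constraints (\ref{eq:demand}) and (\ref{eq:supply}) say exactly that $I$ and $O$ are counts with
\[
O(k)\leq I(k-1)+x^0,\qquad I(k)\leq O(k-1)+2-x^0 .
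\]
Chaining these inequalities gives (\ref{eq:road}).

For an empty road, define the count after the $j$-th cell by
\[
U_j(k)=\min\{I(k-j),\;O(k-l+j)+2(l-j)\}.
\]
By (\ref{eq:road}), $U_0=I$ and $U_l=O$. Comparing the two entries of the minimum separately gives $U_j(k)\leq U_{j-1}(k-1)$ and $U_{j-1}(k)\leq U_j(k-1)+2$. These are the constraints of the $j$-th cell. The case of a full road follows by reversing the road and exchanging vehicles with vacant space. \hfill$\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:regret}}: The on-ramps contain at most $10rN+N$. The roads contain at most $r(4m+5)\leq2rN$, since $m\leq N/8+1$ and $N\geq8$. Hence $M\leq13rN$.

The saving is the sum, over $k=0,\ldots,N$, of the number of vehicles that have left before step $k$. We bound these numbers for an arbitrary trajectory and compare them with two explicit schedules. Write $h=k-d$ and $H=N-d\geq N/2$.

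\emph{Step 1: bounds for every trajectory.} Let $A_j,B_j,C_j$ be the outflow counts of the three near roads at $P_j$. Their sum is the inflow count of one standard cell. Therefore
\[
F_j(h)=h-A_j(h)-C_j(h)
\]
is nondecreasing for $h\geq0$, and $F_j(h)\geq B_j(h)\geq0$.

We also have $C_j(h)\leq(h-t)^+$. For $h\geq m$, this follows from (\ref{eq:road}) with $X=m-t$. For $h<m$, the count is zero, because the last $m-1$ cells of that road are initially empty. Put
\[
f_j(h)=(h-t)^+-C_j(h)\geq0 .
\]

Lemma~\ref{lem:road} gives the following bounds on the numbers of vehicles that have left before step $k$.
\begin{itemize}
\item[(i)] At each $S_j$ and each $P_j$, at most $(k-1)^+$ have left.
\item[(ii)] Through the far road of lever B, at most $B_j(h)/2$ have left.
\item[(iii)] Through the far road of lever C, at most $(h+m)^+-f_j(h)$ have left. Indeed, their number is at most the inflow count of the near road at $h+m$. This count is at most $(h+m)^+$, and also at most $C_j(h)+m+t$. Use the first bound for $h<t$, where $f_j(h)=0$, and the second for $h\geq t$.
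\item[(iv)] At $Q_0,\ldots,Q_r$ together, a number $Z(h)\leq(r+1)h^+$ have left, because no vehicle can pass these merges before step $d-1$. In the unloaded state, every vehicle that reaches them comes from a left, right or A lever. Each $S_j$ passes at most one vehicle per step, so in that state
\[
Z(h)\leq rh^++{\textstyle\sum}_jA_j(h).
\]
\end{itemize}

\emph{Step 2: two reference schedules.} In both schedules, the near road of lever C receives one vehicle per step, and each of its cells releases its whole content at every step. Thus $C_j(h)=(h-t)^+$. Unless stated otherwise, an empty road of $l$ cells has $O(k)=I(k-l)$, and a full road has $I(k)=O(k-l)$. These counts are realizable by Lemma~\ref{lem:road}. No lever needs more than $2$ vehicles per step from its on-ramp, so the on-ramp constraints hold.

In the loaded state, the switch releases one vehicle per step, and each $S_j$ serves its right lever at unit rate. We take $A_j=0$ and $B_j(h)=\min\{h^+,t\}$. Bounds (i) to (iii) are attained with $f_j=0$, and $Z(h)=(r+1)h^+$.

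In the unloaded state, take $A_j(h)=\min\{h^+,t\}$ and $B_j=0$. Put $\alpha(h)=\min\{h^+/r,t\}$, and give both roads of lever A the inflow count $\alpha(k-m)$. The near road satisfies (\ref{eq:road}), because $\alpha\leq A_j\leq t\leq2m$. At $S_j$, give the left lever the outflow count $(r-j+1)\alpha(h)$, and give the right lever $h^+-(r-j+1)\alpha(h)$. Both are counts.

After the delay of $d-1$ steps, each $Q_j$ with $j\geq1$ then receives
\[
h^+-(r-j+1)\alpha(h)+(r-j)\alpha(h)+\alpha(h)=h^+,
\]
and $Q_0$ receives $r\alpha(h)$. These are counts, so the schedule is feasible. Bounds (i) to (iii) are attained with $f_j=0$, and $Z(h)=rh^++\min\{h^+,rt\}$.

\emph{Step 3: comparison.} The optimal saving is at least that of the reference schedule. For $h\leq0$, both references attain all the bounds, so those steps can be dropped.

In the loaded state, we use $f_j\geq0$ and the identity $f_j(h)+\min\{h,t\}=h-C_j(h)$ to obtain
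\begin{align}
J-J^*&\geq\sum_j\sum_{h=1}^H\Big(f_j(h)+\tfrac12\big(\min\{h,t\}-B_j(h)\big)\Big)\nonumber\\
&\geq\frac12\sum_j\sum_{h=1}^HA_j(h)\geq\frac N8\sum_jA_j(m).\label{eq:loaded}
\end{align}
The last inequality holds because $H-m+1\geq N/4$.

In the unloaded state, let $L=\lceil rt\rceil-1$, so that $m\leq L+1$ and $L<N/8$. For $h\leq L$, the reference attains $Z(h)=(r+1)h$. For $h>L$, it exceeds the given trajectory in items (iii) and (iv) together by at least
\[
\sum_j\big(t-A_j(h)+f_j(h)\big)=\sum_jF_j(h).
\]
In item (ii), it falls short by at most $\frac12\sum_jF_j(h)$ for every $h\geq1$. Since each $F_j$ is nondecreasing,
\begin{align}
J-J^*&\geq\frac12\sum_j\Big(\sum_{h=L+1}^HF_j(h)-\sum_{h=1}^LF_j(h)\Big)\nonumber\\
&\geq\frac{H-2L}{2}\sum_jF_j(L+1)\geq\frac N8\sum_jF_j(m).\label{eq:unloaded}
\end{align}

All terms in the final sums of (\ref{eq:loaded}) and (\ref{eq:unloaded}) are nonnegative. Also, $F_j(m)\geq t-A_j(m)$, because $C_j(m)\leq m-t$. An index $j$ for which $A_j(m)$ is the same in both trajectories therefore contributes at least $Nt/8$ to the sum of the two bounds. There are at least $r/2$ such indices. \hfill$\blacksquare$

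\medskip
\emph{Proof of Theorem~\ref{thm:lower}}: In Example~\ref{ex:net}, take $t=\mu(n,N,p)/50$, $m=\lceil t\rceil$, and
\[
d=\min\{\lfloor N/2\rfloor,\,mp+2\},\qquad r=\left\lceil\frac{mp}{d-1}\right\rceil .
\]
Since $N\geq8$, we have $m\leq N/50+1\leq\lfloor N/2\rfloor-2$. Hence $d\geq m+2$.

If $d=mp+2$, then $r=1$. Otherwise $d-1\geq N/4$. In both cases $r\leq1+4mp/N$. Using $t\leq N/(50\sqrt p)$ and $t\leq N^2/(50p)$, we get
\[
rt\leq t+\frac{4p(t^2+t)}{N}\leq N\Big(\frac1{50}+\frac4{2500}+\frac4{50}\Big)\leq\frac N8 .
\]
Next, $r(d-1)\leq mp+d-2\leq2mp$ and $d+1\leq2(d-1)$. The number of cells is therefore at most
\[
12r(d-1)\leq24mp\leq24(tp+p)\leq\tfrac{48}{50}\,n .
\]

The number of hops from $P_j$ to the switch is $1+(2j+2)(d-1)$. For $j\geq r/2$, this exceeds $r(d-1)\geq mp$. For these indices, the mass of the switch does not belong to $\mathcal I_{P_j}^k$ when $k\leq m-1$. Under any relay controller, their flows at those steps thus agree for any two initial states that differ only at the switch.

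It remains to make the two states regular. For $\varepsilon\in[0,1]$, replace each of the two states $x$ by $(1-\varepsilon)x+\varepsilon\mathbf 1$, where $\mathbf 1$ is the vector of ones. For $\varepsilon>0$, the resulting set $K_\varepsilon$ is regular, and its two states still differ only at the switch.

Minimize the sum of the two costs over all pairs of feasible trajectories from these states whose flows into $P_j$ agree for $j\geq r/2$ and $k\leq m-1$. This linear program is feasible, since zero flows are allowed, and its right-hand side is affine in $\varepsilon$. By Theorem~\ref{thm:lp}, its value is continuous in $\varepsilon$. So are the two values of $J^*$ and of $M$.

At $\varepsilon=0$, Lemma~\ref{lem:regret} shows that the sum of the two excess costs is at least $Nrt/16$, and that each mass is at most $13rN$. Consequently,
\[
\liminf_{\varepsilon\to0}\Dr(p,K_\varepsilon)\geq\frac{Nrt/32}{13rN}=\frac{t}{416}=\frac{\mu(n,N,p)}{20800}.
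\]
Take $\varepsilon>0$ sufficiently small and apply Theorem~\ref{thm:static}. \hfill$\blacksquare$

\medskip
\emph{Proof of Proposition~\ref{prop:empty}}: Take $r=1$, $t=m=\lfloor N/8\rfloor$ and $d=\lfloor N/2\rfloor$. Then $d\geq m+2$ and $d\geq m+p$.

At step $k$, vehicles from the switch can occupy only the first $k$ cells of its road. For $k\leq m-1$, the last $p$ of its $d-1$ cells are therefore empty in both initial states. The junction $Q_0$ and all junctions beyond it see no other cell of that road, and they do not see the switch. By induction on $k$, any static $p$-hop feedback makes these junctions apply the same flows in the two states at steps $0,\ldots,m-1$.

Lemma~\ref{lem:regret} now gives a loss of at least $t/416$. The bound on $\Dr$ follows from Theorems~\ref{thm:pad} and~\ref{thm:upper}. \hfill$\blacksquare$

\end{document}
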